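# The Price of Unknown Views in Nonlinear Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebeau, Seddik and Goulart analysed multi-view clustering when every view rescales a common data matrix, and asked about more general view functions. We answer for unknown nonlinear functions acting entrywise. We show that the threshold and the Bayes-optimal alignment of an oracle who knows the views can be attained without knowing them. This takes polynomial time when their joint Lipschitz constant $\Lambda$ is bounded, even with as many views as individuals. With a fixed number of views, it also takes polynomial time for all monotone views and for every fixed channel.

In general, however, adaptation is statistically free and computationally expensive. For a fixed number $m\ge2$ of views of $n$ individuals, the oracle can be matched whenever $\Lambda=o(n)$, and this range cannot be enlarged to $O(n)$. Efficient methods need a signal-to-noise ratio larger by a factor $\sqrt\Lambda$, up to subpolynomial terms. An unfolding method succeeds above this level. Below it, low-degree estimators fail, and so do all polynomial-time estimators under the noisy XOR conjecture.

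## 1 Introduction

Many datasets record the same individuals through several instruments. Stacking the recordings gives a tensor, whose structure should help to cluster the individuals. Real instruments saturate, quantize or fold what they measure, and their response curves are often unavailable.

Sharp comparisons of tensor and matrix methods have concentrated on linear instruments. Lebeau et al. (2024) start from views $X_k=f_k(M)+W_k$ of a two-class data matrix $M$. They then take $f_k(M)=h_kM$, which is the nested matrix-tensor model of Seddik et al. (2023). They compare an unfolding, the best rank-one approximation, and an oracle who knows $h$. They leave open whether an efficient method succeeds at constant signal strength, and what happens for more general $f_k$.

We study unknown $f_k$ acting entrywise. Let $x\sim\mathcal N(0,I_p)$, let the labels $y$ be uniform on $\{\pm1\}^n$, and put $F=(f_1,\dots,f_m):\mathbb R\to\mathbb R^m$. We observe the tensor $\mathcal X\in\mathbb R^{p\times n\times m}$ with fibers
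$$
X_{ij}=F(M_{ij})+W_{ij},\qquad M=\sqrt{\lambda/n}\;xy^\top+Z. \tag{1}
$$
All noise entries are independent standard Gaussians, and $p/n\to c\in(0,\infty)$.

An oracle would replace each fiber by the conditional mean of the latent noise, called the *score*, and cluster the resulting matrix. But the score cannot be read from the distribution of the fibers. That distribution shows where the curve $F$ lies, and not the order in which it is traversed. Where two strands meet, for example, it cannot tell a crossing from a touching. The missing information is carried by the class structure, which is itself unknown. What does this cost?

Our contributions are as follows.

- We match the oracle's threshold and optimal alignment without knowing the views (Theorems 1 and 2). For bounded signal strength and $m\asymp n$, this takes polynomial time for all Lipschitz views.
- For a fixed number $m\ge2$ of views, we show that adaptation stops being statistically free at Lipschitz constant $\Lambda\asymp n$ (Theorems 2 and 3).
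- In that setting, we identify the computational price of unknown views as a factor $\sqrt\Lambda$ in $\lambda$, with matching exponents in the upper and lower bounds (Theorems 4, 5 and 6).

The positive results rest on a selection principle. If a list of $e^{o(n)}$ functions contains an approximate score, then the largest singular value finds it, all the way down to the oracle's threshold. The negative results come from hiding one sign at each meeting of two strands. These signs act as the third factor of a spiked tensor.

**Related work.** For a *known* channel, the role of the score and of its Fisher information is established (Lesieur et al., 2015; Krzakala et al., 2016; Perry et al., 2018; Mergny et al., 2024). Theorem 1 is a version of this principle that is uniform over channels, and it serves as our benchmark. Feldman (2023) analyses a given entrywise transformation. Yang et al. (2026) and Du et al. (2026) obtain sharp spectral results for linear multi-view models.

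The closest adaptive result is that of Montanari et al. (2018), for unknown *additive* noise. There the score is determined by the density of the observations, which fails in (1). Choosing transformations to maximize a leading eigenvalue is an old idea in nonlinear PCA (Gifi, 1990; Feizi and Tse, 2017). We prove that it can reach the high-dimensional optimum. The closest hardness result is that of Lei et al. (2024), who find a square-root gap in multi-layer block models with unknown layer signs. Here a similar gap arises from two views.

**Proofs.** The appendices prove all six theorems. Running times count real arithmetic operations.

## 2 Channels and Random Matrix Theory

### 2.1 General Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and "w.h.p." for "with probability tending to one". Constants $C$ may change from line to line, but do not depend on $n$ or on the views. For $\Lambda\ge1$, the class $\mathcal F_m(\Lambda)$ consists of the $\Lambda$-Lipschitz maps $\mathbb R\to\mathbb R^m$.

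An estimator is a unit vector $\hat y$, and its *alignment* is $\zeta(\hat y)=\langle\hat y,y\rangle^2/n$. We put $t_i=\sqrt{\lambda/n}\,x_i$, so that $M_{ij}=t_iy_j+Z_{ij}$. When conditioning on $(x,y)$, we assume the following properties, which hold w.h.p.:
$$
\|x\|^2=(1+o(1))p,\qquad \sum_i x_i^4\le4p,\qquad \max_i|x_i|\le\log n,\qquad \sum_jy_j=o(n).
$$

### 2.2 Channels and Scores

A *channel* is a Markov kernel applied independently to each entry of $M$. Model (1) is one example. In scalar formulas, $Z$ denotes a standard Gaussian and $X$ the output on input $Z$. Let $P_t$ be the output law on input $t+Z$. Define
$$
\ell_t=\frac{dP_t}{dP_0}=\mathbb E\big[e^{tZ-t^2/2}\mid X\big],\qquad s=\mathbb E[Z\mid X],\qquad J=\mathbb E\,s(X)^2\in[0,1].
$$
These are the likelihood ratio, the score and the Fisher information. Norms $\|g\|_r$ and inner products of functions are taken under $P_0$.

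**Lemma 1.** *Let $\omega(t)=2|t|e^{t^2}$. For every channel,*
$$
\|\ell_t-1\|_3\le\omega(t),\qquad \|\ell_t-1-ts\|_2\le\omega(t)^2 .
$$

*Proof.* Conditional expectation contracts $L^r$, so we may take $X=Z$. The square of the first norm is at most $e^{2t^2}-1$, by Gaussian hypercontractivity. The square of the second equals $e^{t^2}-1-t^2$. ∎

Write $g(\mathcal X)$ for the matrix $[g(X_{ij})]$. If $g$ has mean zero and variance one under $P_0$, its entries have means $t_iy_j\langle g,s\rangle+O(t_i^2)$. It is thus close to a spiked matrix with signal-to-noise ratio $\lambda\langle g,s\rangle^2\le\lambda J$.

### 2.3 Random Matrix Tools

The reference model is $Y=\sqrt{\sigma/n}\,xy^\top+G$, with $G$ standard Gaussian. Put $\mathsf T(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$. Let $q(\sigma)=q_c(\sigma)$ be the largest solution in $[0,1]$ of
$$
q=\mathsf T\Big(\frac{c\sigma^2q}{1+\sigma q}\Big). \tag{2}
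$$
The function $\mathsf T$ is increasing and concave, with $\mathsf T'(0)=1$ (Deshpande et al., 2017). Hence $q_c(\sigma)$ is continuous and vanishes exactly when $c\sigma^2\le1$. Beyond that point it is the only positive solution, and it increases strictly to $1$.

We use four known results.

**(R1) Information** (Miolane, 2017). Put $\psi(u)=\frac12(u-\log(1+u))$ and $I(q)=\frac12\sup_{\gamma\ge0}\{\gamma q-\int_0^\gamma\mathsf T\}$. Then
$$
\tfrac1n\mathrm{KL}(Y\,\|\,G)\to\mathcal K(c,\sigma)=\max_{q\in[0,1]}\{c\,\psi(\sigma q)-I(q)\},
$$
and every maximizer solves (2).

**(R2) Largest singular value.** We have $\|Y\|^2/n\to\Xi(\sigma)$ (Benaych-Georges and Nadakuditi, 2012), where
$$
\Xi(\sigma)=\begin{cases}(1+\sqrt c)^2,&c\sigma^2\le1,\\ (1+c\sigma)(1+\sigma)/\sigma,&c\sigma^2>1.\end{cases}
$$
Let $A$ be a $p\times n$ matrix with independent, uniformly sub-Gaussian entries. Let $A'$ have independent Gaussian entries with the same means and variances. Then $\|A\|=\mathbb E\|A'\|+o_P(\sqrt n)$ (Brailovskaya and van Handel, 2024). For uniformly bounded entries and fixed $\tau>0$, an error larger than $\tau\sqrt n$ has probability $e^{-\Omega(n)}$, by convex concentration (Talagrand, 1995).

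**(R3) Message passing** (Montanari and Venkataramanan, 2021). Let $c\sigma^2>1$. Run Bayes approximate message passing on $Y$, starting from its top right singular vector. The limiting alignments are positive and follow the fixed-point iteration for (2). They therefore tend to $q(\sigma)$.

**(R4) Universality** (Chen and Lam, 2021; rectangular matrices in Wang et al., 2024, and Han, 2025). Let $N$ have independent, centered, uniformly sub-Gaussian entries of variance one. Starting from $x$ and $y$, perform a fixed number of multiplications by $N/\sqrt n$ or its transpose, interleaved with entrywise Lipschitz maps. Then the normalized inner products of the iterates have the same limits in probability as for Gaussian $N$.

## 3 Main Results

### 3.1 Estimation with Known Views

**Theorem 1 (Oracle Bound).** *Fix $\lambda$. For every sequence of channels and every estimator, even one that knows the channel,*
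$$
\mathbb E\,\zeta(\hat y)\le q(\lambda J)+o(1).
$$

*Proof.* See Appendix A. ∎

In particular, clustering requires $c\lambda^2J^2>1$. In the notation of Lebeau et al. (2024), linear views have $\Lambda=\beta_T\sqrt{n_T/n_M}$, $\lambda=\beta_M^2n_M/p$ and $J=\Lambda^2/(1+\Lambda^2)$. The condition then coincides with the threshold of their weighted mean.

### 3.2 Estimation with Unknown Views

Our estimator has three steps.

1. Set aside $o(n)$ rows and use them to build a list of candidate scores.
2. For each candidate $g$, center and normalize the entries of $g(\mathcal X)$. Keep the matrix with the largest singular value.
3. Run message passing on that matrix.

**Theorem 2 (Adaptation).** *Fix $\lambda,\eta>0$. In each setting below there is an algorithm, which is not given the views, such that w.h.p.*
$$
\zeta(\hat y)\ge q(\lambda J)-\eta .
$$

*(a) $F\in\mathcal F_m(\Lambda)$, where $m=O(n)$ and $\kappa:=\Lambda\min(m,\Lambda)=o(n)$. The algorithm uses the bound $\Lambda$ and runs in time $e^{C\kappa}n^{O(1)}$.*

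*(b) $m$ is fixed and each $f_k$ is monotone, in either direction. No regularity or size bound is assumed. The running time is polynomial.*

*(c) The channel is an arbitrary kernel from $\mathbb R$ to $\mathbb R^m$ that does not depend on $n$. The running time is polynomial.*

*In (a) and (b), the views may depend on $n$, and the guarantee is uniform over the class.*

*Proof.* See Appendix B. ∎

With $m\asymp n$, part (a) covers all $\Lambda=o(\sqrt n)$. This includes both scales $\beta_T\asymp1$ and $\beta_T\asymp n^{1/4}$ of Lebeau et al. At the first scale the algorithm is efficient, for linear and nonlinear views alike. Part (c) allows unknown noise laws, dependence between views and discrete outputs.

*Remark.* Nonlinear processing matters. For $F(t)=(\sin t-e^{-1/2}t)\,h$ with $h\ne0$, we have $\mathbb E[ZF(Z)]=0$. Every fixed weighted mean of the views is then orthogonal to $s$, so after centering it has no outlier at any fixed $\lambda$. Yet $J>0$, because extreme outputs reveal the sign of the input.

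### 3.3 The Limit of Adaptation

Fix a large constant $R$. For $\Lambda\ge\sqrt2R$, put $L=\Lambda/(\sqrt2R)$. For a sequence of signs $h=(h_l)_{l\in\mathbb Z}$, define two views by
$$
F_h(t)=R\,\Big(L|t|,\ \ \operatorname{sgn}(t)\,h_{\lfloor L|t|\rfloor}\operatorname{dist}(L|t|,\mathbb Z)\Big). \tag{3}
$$
The second coordinate vanishes wherever its sign can change, so $F_h\in\mathcal F_2(\Lambda)$. Positive and negative inputs trace two strands that meet repeatedly, and $h_l$ says which is on top in block $l$. All these views have the same law $P_0$. Adding zero views embeds them in any $\mathcal F_m(\Lambda)$ with $m\ge2$.

**Theorem 3 (Statistical Limit).** *For every $h$, we have $J\ge1-C_0/\sqrt R$, with $C_0$ absolute. Let the signs $h_l$ be independent, uniform and unknown, and let $\lambda\le n^{2/3}$. There is $C=C(c,R)$ such that, if $\Lambda\ge C\lambda^2n$, every estimator has $\mathbb E\,\zeta(\hat y)\to0$.*

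*Proof.* See Appendix C. ∎

For fixed $m\ge2$, the condition $\Lambda=o(n)$ in Theorem 2(a) thus cannot be weakened to $O(n)$. At that scale the oracle can be almost perfect while adaptive clustering is impossible.

## 4 Performance Gaps in Multi-view Clustering

Step 2 of our estimator is a tensor method. If the candidates are the unit combinations of orthonormal features $\phi_l$, it computes the best rank-one approximation of the tensor $[\phi_l(X_{ij})]$. We now compare it with an unfolding of such a tensor.

Tile $\mathbb R^m$ by cubes $Q$ of small constant side. Let $\hat\pi_Q$ be the frequency of $Q$ among the fibers in the first half of the rows, and put $w_Q=(\hat\pi_Q+1/\Lambda)^{-1}$. Using the other rows, define
$$
H_{jk}=\mathbf 1_{j\ne k}\sum_i\sum_Q w_Q\,\mathbf 1\{X_{ij}\in Q,\ X_{ik}\in Q\}.
$$
This is the Gram matrix of an unfolding with its diagonal removed, as in Abbe et al. (2022). Let $\hat y$ be the top eigenvector of $\Pi H\Pi$, where $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$.

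**Theorem 4 (Performance of Unfolding).** *Fix $m$ and $J_0>0$, and take the side of the cubes small enough in terms of these. Let $F\in\mathcal F_m(\Lambda)$ have $J\ge J_0$, with $\Lambda=o(n)$. If $\sqrt\Lambda\log^3n\le\lambda\le n^{2/3}$, then $\zeta(\hat y)\to1$ in probability.*

*Proof.* See Appendix D. ∎

The next two results show that the factor $\sqrt\Lambda$ is not specific to this method. A statistic has *coordinate degree* at most $D$ if it is a sum of functions, each depending on at most $D$ fibers (Hopkins, 2018; Kunisky, 2024). This includes all degree-$D$ polynomials after any fixed fiberwise preprocessing. Following Schramm and Wein (2022), we bound the estimation error directly.

**Theorem 5 (Low-Degree Barrier).** *Take the views (3) with uniform $h$, and let $\lambda\le n^{2/3}$. If $D\ge1$ and $\lambda D=o(\sqrt\Lambda)$, then*
$$
\inf_f\ \mathbb E\big(f(\mathcal X)-y_1y_2\big)^2\to1,
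$$
*where $f$ ranges over statistics of coordinate degree at most $D$.*

*Proof.* See Appendix E. ∎

For arbitrary algorithms we use the weak-recovery form of the noisy XOR conjecture, in the range described by Bresler and Harbuzova (2026).

**Hypothesis (Noisy XOR).** Fix $k\ge3$, $\nu\in[k/2,k]$ and $\varepsilon>0$. Let $u$ be uniform on $\{\pm1\}^d$. One sees $\lceil d^\nu\rceil$ independent uniform $k$-subsets of $[d]$, each with its parity under $u$, reported correctly with probability $(1+\delta)/2$. If $d^\nu\delta^2\le d^{k/2-\varepsilon}$, every unit vector $\hat u$ computed in polynomial time has $\mathbb E\langle\hat u,u\rangle^2=o(d)$.

**Theorem 6 (Computational Limit).** *Assume this hypothesis. Let $\Lambda=n^a$ with $a\in(0,1)$ rational, and let $\lambda\le n^b$ with $b<a/2$. Every polynomial-time estimator satisfies $\inf_h\mathbb E_{F_h}\zeta(\hat y)\to0$.*

*Proof.* See Appendix F. ∎

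For fixed $m\ge2$, $\Lambda=n^a$ and views with $J\ge J_0\in(0,1)$, the picture is as follows.

| Setting | Threshold in $\lambda$ |
|---|---|
| Known views | $1/(J\sqrt c)$ |
| Unknown views, unlimited time | $1/(J\sqrt c)$, with the same optimal alignment |
| Unknown views, polynomial time | $n^{a/2+o(1)}$ in the worst case, assuming noisy XOR |

## 5 Conclusion and Perspectives

Unknown entrywise views cost nothing statistically over a wide range. They also cost nothing computationally when they have bounded strength, or when a fixed number of them are monotone. Views that fold at fine scales open a polynomial gap between tensor search and unfolding. Under the noisy XOR conjecture, no efficient method improves its exponent.

Several questions remain. For $m\asymp n$, we have not settled the range $\sqrt n\lesssim\Lambda\ll n$, and Theorem 4 is proved only for fixed $m$. At constant $\lambda$, Theorem 5 excludes degree $o(\sqrt\Lambda)$, while our algorithm takes time $e^{O(\Lambda)}n^{O(1)}$. Views that mix different features lie outside our model.

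## A Proof of Theorem 1

Pass to a subsequence on which $\lambda J\to\sigma$. We may assume $\sigma>0$. Indeed, also revealing each $M_{ij}$ with probability $\varepsilon$ only helps the estimator. This replaces $J$ by $(1-\varepsilon)J+\varepsilon$, and $q$ is continuous.

Append $p'=\lfloor\varepsilon n\rfloor$ rows $Y_i=\sqrt{\sigma/n}\,x_i'y+G_i$, with fresh Gaussian $x_i'$ and $G_i$. Let $\mathcal D_0$ and $\mathcal D_1$ be the divergences of $\mathcal X$ and of $(\mathcal X,Y)$ from their laws without signal.

**Replacing the channel.** We replace one fiber at a time, in the manner of Krzakala et al. (2016). Fix $(i,j)$ and put $t=t_iy_j$. Let brackets $[\,\cdot\,]$ denote the conditional average over $t$ given all other observations. By the chain rule, this fiber contributes
$$
\mathbb E\int(1+v)\log(1+v)\,dP_0,\qquad v=[\ell_t]-1 .
$$
We have $\int v\,dP_0=0$, and $|(1+v)\log(1+v)-v-v^2/2|\le|v|^3/2$ for $v\ge-1$. Lemma 1 gives $\|v\|_3\le[\omega(t)]$ and $\|v-[t]s\|_2\le[\omega(t)^2]$. The contribution is therefore
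$$
\tfrac J2\,\mathbb E\big([t]^2\big)+O\big(\mathbb E\,\omega(t)^3\big)=\tfrac J2\,\mathbb E\big([t]^2\big)+O(n^{-3/2}).
$$
The same expansion holds for the channel $\sqrt{J'}M_{ij}+\sqrt{1-J'}\,G_{ij}$, whose Fisher information is $J'=\sigma/\lambda$. Replacing all $pn$ fibers changes either divergence by $O(\sqrt n+n|J-J'|)=o(n)$. By (R1),
$$
\tfrac1n(\mathcal D_1-\mathcal D_0)\to\mathcal K(c+\varepsilon,\sigma)-\mathcal K(c,\sigma)\le\varepsilon\,\psi\big(\sigma q_{c+\varepsilon}(\sigma)\big). \tag{4}
$$
The inequality follows by using a maximizer for $c+\varepsilon$ in both formulas.

**Predicting the new rows.** Let $\bar\zeta=\mathbb E\,\zeta(\hat y)$, so that $\mathbb E\langle\hat y,Y_i\rangle^2=1+\sigma\bar\zeta$. The true conditional law of $Y_i$ given the earlier data has expected log-likelihood at least that of $\mathcal N(0,I+\sigma\bar\zeta\,\hat y\hat y^\top)$. Relative to $\mathcal N(0,I)$, the latter equals $\psi(\sigma\bar\zeta)$. The chain rule gives $\mathcal D_1-\mathcal D_0\ge p'\psi(\sigma\bar\zeta)$.

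Since $\psi$ is strictly increasing, (4) implies $\limsup\bar\zeta\le q_{c+\varepsilon}(\sigma)$. Let $\varepsilon\to0$. ∎

## B Proof of Theorem 2

### B.1 Stability of Message Passing

**Lemma 2.** *Let $c\sigma^2>1$ and $\eta>0$. There are $\tau>0$ and a polynomial-time map $\mathrm{AMP}_\sigma$ with the following property. Let $A=\pm\sqrt{\sigma/n}\,xy^\top+N$, where, given $(x,y)$, the matrix $N$ is as in (R4). Then w.h.p. every $A'$ with $\|A'-A\|\le\tau\sqrt n$ satisfies*
$$
\zeta(\mathrm{AMP}_\sigma(A'))\ge q(\sigma)-\eta .
$$
*The number $\tau$ does not depend on the law of $N$.*

*Proof.* Take enough iterations in (R3) to reach alignment $q(\sigma)-\eta/2$, and replace the Onsager coefficients by their limits. This defines $\mathrm{AMP}_\sigma$.

By (R2), $\|A\|^2/n\to\Xi(\sigma)$. The second singular value is at most $\|N\|$, and $\|N\|^2/n\to(1+\sqrt c)^2<\Xi(\sigma)$. By Wedin's theorem, the top right singular vector $v$ is locally Lipschitz in $A/\sqrt n$, up to sign. So is the output, with constants independent of the law of $N$. It remains to treat $A'=A$.

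The inequality $\|A\|\le\|N\|+\sqrt{\sigma/n}\,\|x\|\,|\langle y,v\rangle|$ bounds $\zeta(v)$ away from zero. Hence $k$ power iterations started from $y$ approximate $\pm v$ within $Ce^{-k/C}$. In the analysis, replace $v$ by this iterate.

The procedure then has the form in (R4), apart from finitely many scalar coefficients. These are norms and inner products of earlier iterates, so they can be replaced inductively by their limits. The limiting alignment is thus the same as for Gaussian noise. Let $k\to\infty$. ∎

### B.2 Selection from a List

**Proposition 1.** *Fix $\lambda,\eta>0$. There is $\varepsilon>0$ with the following property. Let $\mathcal G$ be a deterministic list of $e^{o(n)}$ functions, all bounded by a constant $B$. Suppose it contains some $g_0$ with $\|g_0-s\|_2\le\varepsilon$. Then an algorithm that uses only the matrices $g(\mathcal X)$, $g\in\mathcal G$, attains $\zeta\ge q(\lambda J)-4\eta$ w.h.p. Its running time is $|\mathcal G|\,n^{O(1)}$.*

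*Proof.* We may assume $q(\lambda J)>3\eta$. Then $\lambda J$ exceeds $1/\sqrt c$ by a fixed margin, and $J$ is bounded below. Condition on $(x,y)$.

Discard each $g$ whose empirical standard deviation is below $\varepsilon$. Center and normalize the other matrices using their empirical means and variances. Let $\hat A$ be the one with the largest norm. For small $\varepsilon$, the function $g_0$ is retained w.h.p.

**Uniform control of the norms.** Let $u$ be centered under $P_0$ and bounded by a constant. By Lemma 1, the mean of $u(\mathcal X)$ differs from $\sqrt{\lambda/n}\,\langle u,s\rangle xy^\top$ by $O(1)$ in Frobenius norm. Its entries have variances $\|u\|_2^2+o(1)$, uniformly. A centered Gaussian matrix with independent entries of variance $o(1)$ has expected norm $o(\sqrt n)$. Thus (R2) gives
$$
\frac{\|u(\mathcal X)\|}{\sqrt n}=\|u\|_2\;\Xi\Big(\frac{\lambda\langle u,s\rangle^2}{\|u\|_2^2}\Big)^{1/2}+o_P(1), \tag{5}
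$$
where the main term is zero if $u=0$. Each fixed error has probability $e^{-\Omega(n)}$.

Write $\bar g$ for $g$ standardized under $P_0$. By a union bound, (5) holds simultaneously for all $\bar g$ and $\bar g\pm\bar g_0$ such that $g\in\mathcal G$ has standard deviation at least $\varepsilon/2$.

**Empirical standardization.** The empirical mean of $g$ has expectation $\int g\,dP_0+o(n^{-1/2})$, by Lemma 1 and $\sum_jy_j=o(n)$. Hoeffding's inequality bounds the probability of a deviation $\tau/\sqrt n$ by $2e^{-\tau^2p/(2B^2)}$.

Hence, uniformly over the list, empirical means are accurate to $o_P(n^{-1/2})$. Likewise, empirical variances are accurate to $o_P(1)$. The all-ones matrix has norm $\sqrt{pn}$. So each retained matrix is within $o_P(\sqrt n)$ of the corresponding $\bar g(\mathcal X)$.

**The winner approximates the score.** Projecting $s$ on the span of $1$ and $g_0$ gives $\langle\bar g_0,s\rangle^2\ge J-\varepsilon^2$. The function $\Xi$ is strictly increasing above the threshold. For small $\varepsilon$, (5) therefore forces the selected $g$ to satisfy $\langle\bar g,s\rangle^2\ge J-2\varepsilon^2$ w.h.p.

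Up to sign, both $\bar g$ and $\bar g_0$ are then within $2\varepsilon/\sqrt J$ of $s/\sqrt J$. Applying (5) to their difference gives
$$
\min_\pm\|\hat A\mp\bar g_0(\mathcal X)\|\le C\varepsilon\sqrt n. \tag{6}
$$
Here $C$ depends on $\lambda$ and $c$, but not on $B$ or $\varepsilon$. Put $\sigma_0=\lambda\langle\bar g_0,s\rangle^2$ and $\hat\sigma=\Xi^{-1}(\|\hat A\|^2/n)$. Both are within $3\lambda\varepsilon^2$ of $\lambda J$ w.h.p.

**Clustering.** Define the finite grid $\sigma_k$ by $q(\sigma_k)=k\eta$, for $0<k\eta<1$. Choose the largest $k$ with $q(\hat\sigma)\ge(k+1)\eta$. For small $\varepsilon$, such a $k$ exists and satisfies $\sigma_k<\sigma_0$ and $q(\sigma_k)\ge q(\lambda J)-3\eta$. Draw a fresh Gaussian matrix $G$ and apply $\mathrm{AMP}_{\sigma_k}$ to
$$
\sqrt{\sigma_k/\hat\sigma}\,\hat A+\sqrt{1-\sigma_k/\hat\sigma}\;G .
$$
By (6), this is within $C\varepsilon\sqrt n$ of
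$$
\pm\sqrt{\sigma_k/\sigma_0}\;\bar g_0(\mathcal X)+\sqrt{1-\sigma_k/\sigma_0}\;G .
$$
Remove the remainder in the mean of this last matrix and rescale its centered entries to variance one. This changes it by $o_P(\sqrt n)$ and yields a matrix as in Lemma 2. That lemma holds simultaneously for the finitely many choices of $k$ and of the sign. Taking $\varepsilon$ small completes the proof. ∎

### B.3 Construction of the Lists

We build each list from $o(n)$ rows. Given $(x,y)$, it is independent of the remaining rows, to which we apply Proposition 1 with $\eta/4$.

Let $T$ be $Z$ clipped to $[-B,B]$. Choose $B$ so that $\|Z-T\|_2\le\varepsilon/2$ and $64B^2\,\mathbb P(|Z|>B)\le\varepsilon^2$. For a curve $F$, put
$$
g_F(v)=\mathbb E[T\mid F(Z)+W=v],\qquad \mathcal R_F(u)=\mathbb E\big(T-u(F(Z)+W)\big)^2 .
$$
Then $|g_F|\le B$, and $\|g_F-s\|_2\le\varepsilon/2$ for the true curve. For a step function $\tilde F$, the function $g_{\tilde F}$ is an explicit ratio of Gaussian sums.

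Since $g_{\tilde F}$ minimizes $\mathcal R_{\tilde F}$,
$$
\|g_{\tilde F}-g_F\|_2^2=\mathcal R_F(g_{\tilde F})-\mathcal R_F(g_F)\le2\max_{u\in\{g_F,\,g_{\tilde F}\}}|\mathcal R_F(u)-\mathcal R_{\tilde F}(u)|. \tag{7}
$$
For $|u|\le B$, the total variation bound between shifted Gaussians gives
$$
|\mathcal R_F(u)-\mathcal R_{\tilde F}(u)|\le4B^2\,\mathbb E\min\big(1,\|F(Z)-\tilde F(Z)\|\big). \tag{8}
$$
It suffices to make (7) at most $\varepsilon^2/4$. Below, $\delta\in(0,1/2)$ is a small constant.

**Part (a): reducing the dimension.** Set aside $p_0=\lceil\sqrt{n\kappa}\rceil=o(n)$ rows. Arrange their $N_0=p_0n$ fibers in an $m\times N_0$ matrix $\Theta+W$, where $\Theta$ has columns $F(M_e)$. Let $r=\min(m,\lceil\Lambda/\delta\rceil)$, and let $P$ project on the top $r$ left singular vectors. We claim that w.h.p.
$$
\mathbb E_Z\|(I-P)F(Z)\|\le C\delta, \tag{9}
$$
with $C$ absolute. This is trivial if $r=m$. Otherwise $\kappa=\Lambda^2=o(n)$.

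Round $\arctan t$ toward zero on a grid of mesh $2\pi/r$. This approximates $t$ by one of at most $r$ values, with error at most $2\pi(1+t^2)/r$. Let $P_*$ be a rank-$r$ projector whose range contains the images of these values under $F$. Then $a_*:=\|(I-P_*)\Theta\|_F$ satisfies $a_*^2\le C\delta^2N_0$ w.h.p.

Put $a=\|(I-P)\Theta\|_F$. The inequality $\|P(\Theta+W)\|_F\ge\|P_*(\Theta+W)\|_F$ rearranges to
$$
a^2-a_*^2\le2\langle(P-P_*)\Theta,W\rangle+\operatorname{Tr}\big[(P-P_*)(WW^\top-N_0I)\big].
$$
Let $S$ project on the row space of $\Theta$. This space is independent of $W$ and has dimension at most $m$, so $\|WS\|=O_P(\sqrt m)$. The matrix $(P-P_*)\Theta$ has rank at most $2r$ and Frobenius norm at most $a+a_*$. The first term is thus at most $2\sqrt{2r}\,(a+a_*)\|WS\|$. The second is $O_P(r\sqrt{mN_0})$. Therefore
$$
a^2/N_0\le3a_*^2/N_0+O_P\big(r\sqrt{m/N_0}\big)\le C\delta^2+o_P(1),
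$$
because $r\sqrt{m/N_0}=O((\kappa/n)^{1/4})$.

The function $t\mapsto\|(I-P)F(t)\|$ is $\Lambda$-Lipschitz. The empirical law of the $M_e$ is within $O_P(n^{-1/2})$ of $\mathcal N(0,1)$ in the Wasserstein-1 distance. Since $\Lambda=o(\sqrt n)$, (9) follows.

**Part (a): enumerating curves.** Identify the range of $P$ with $\mathbb R^r$. Let $\mathcal S$ consist of the points of $(\delta/\sqrt r)\mathbb Z^r$ of norm at most $3\delta$. A volume bound gives $|\mathcal S|\le C^r$.

Let $v_0$ be the projection of the mean of the reserved fibers. W.h.p., $\|v_0-PF(-B)\|\le(B+2)\Lambda$. Put $K=\lceil(2B+2)\Lambda/\delta\rceil$, and enumerate all walks $v_0,\dots,v_{2K}$ with increments in $\mathcal S$. Each walk defines a step function $\tilde F$, equal to $v_{K+k}$ on the $k$-th of $K$ equal subintervals of $[-B,B]$ and extended by constants. The list consists of the corresponding $g_{\tilde F}$. Its size is at most $C^{2Kr}=e^{O(\kappa)}$.

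By successive rounding, any sequence starting at $v_0$ with increments at most $\delta$ is tracked within $\delta$ by such a walk. Apply this to the sequence that moves straight to $PF(-B)$ in $K$ steps and then follows $PF$. We obtain $\|\tilde F-PF\|\le2\delta$ on $[-B,B]$. By (7), (8) and (9),
$$
\|g_{\tilde F}-g_F\|_2^2\le8B^2\big(\mathbb P(|Z|>B)+C\delta\big)\le\varepsilon^2/4
$$
for small $\delta$.

**Part (b).** Divide $\mathbb R$ into a large constant number $K$ of intervals $I_k$ of equal Gaussian mass. Enumerate the functions $\tilde F$ that are constant on each $I_k$, with every value in $\delta\mathbb Z^m$ and within distance $\log n$ of one of the first $\lceil\log n\rceil$ fibers. The list has polylogarithmic size.

For the analysis, reflect coordinates so that every $f_k$ is nondecreasing. W.h.p., each $I_k$ contains the input $z_k$ of one of these fibers, and all their noises have norm at most $\frac12\log n$. Let $F^\circ=F(z_k)$ on $I_k$. Rounding its coordinates down to $\delta\mathbb Z$ gives a nondecreasing $\tilde F$ in our enumeration.

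Both $g_F$ and $g_{\tilde F}$ are coordinatewise nondecreasing. Indeed, increasing the observation tilts the posterior of $Z$ by a nondecreasing function. Let $u$ be either of them. For $Z\in I_k$ with $1<k<K$, both $F(Z)$ and $F^\circ(Z)$ lie coordinatewise between $F(z_{k-1})$ and $F(z_{k+1})$. Telescoping gives
$$
\mathbb E\big|u(F(Z)+W)-u(F^\circ(Z)+W)\big|\le8B/K .
$$
So $|\mathcal R_F(u)-\mathcal R_{F^\circ}(u)|\le32B^2/K$. Also, (8) gives $|\mathcal R_{F^\circ}(u)-\mathcal R_{\tilde F}(u)|\le4B^2\delta\sqrt m$. Take $K$ large and $\delta$ small in (7).

**Part (c).** List the functions that are constant on dyadic cubes of side $2^{-k}$, vanish outside $[-k,k)^m$, and take values in $(\varepsilon/4)\mathbb Z\cap[-B,B]$. Let $k\to\infty$ so slowly that the list has at most $n$ elements. For every fixed $P_0$, martingale convergence shows that the list eventually approximates $\mathbb E[T\mid X]$ within $\varepsilon/2$. ∎

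## C Proof of Theorem 3

### C.1 Fisher Information

From the output $(X^{(1)},X^{(2)})$ on input $Z$, form
$$
\hat Z=\frac{X^{(1)}}{RL}\operatorname{sgn}(X^{(2)})\,h_{\lfloor X^{(1)}/R\rfloor}.
$$
If $R\operatorname{dist}(L|Z|,\mathbb Z)>\|W\|$, the block and the sign are read correctly, and $|\hat Z-Z|\le\|W\|/R$. Since $L\ge1$, the complementary event has probability $O(1/R)$. Cauchy–Schwarz gives $1-J\le\mathbb E(\hat Z-Z)^2\le C_0/\sqrt R$.

### C.2 Reduction to Bits

Reveal $\mathcal H=((|x_i|),(|M_{ij}|),(W_{ij}))$. For $e=(i,j)$, put
$$
l_e=\lfloor L|M_e|\rfloor,\qquad b_e=\operatorname{sgn}(M_e)\,h_{l_e},\qquad \delta_e=\tanh(|t_i||M_e|).
$$
The fiber $X_e$ is a function of $\mathcal H$ and $b_e$. Given $\mathcal H$, the signs $\xi_i=\operatorname{sgn}x_i$, $y_j$ and $h_l$ remain independent and uniform. Given these signs too, the bits are independent, with means
$$
\delta_e\,\xi_i\,y_j\,h_{l_e}. \tag{10}
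$$

Let $\mathbb U$ be the uniform law on the bits, and define
$$
\mathcal L(b)=\mathbb E_{\xi,y,h}\prod_e(1+\delta_e\xi_iy_jh_{l_e}b_e),\qquad
\mathcal L'(b)=\mathbb E_{\xi,y,h}\Big[y_1y_2\prod_e(1+\delta_e\xi_iy_jh_{l_e}b_e)\Big].
$$
Then $\mathbb E[f\mid\mathcal H]=\mathbb E_{\mathbb U}[f\mathcal L]$ and $\mathbb E[fy_1y_2\mid\mathcal H]=\mathbb E_{\mathbb U}[f\mathcal L']$. Write $\mathcal L_k$ and $\mathcal L'_k$ for the parts of degree $k$, and $\|\cdot\|_{\mathbb U}$ for the norm of $L^2(\mathbb U)$. Note that $\mathcal L_0=1$ and $\mathcal L_0'=0$.

**Lemma 3.** *Both parts vanish for odd $k$. For even $k\ge2$ and $x$ as in Section 2.1,*
$$
\mathbb E\big[\|\mathcal L_k\|_{\mathbb U}^2\mid x\big]\le\Delta_k,\qquad
\mathbb E\big[\|\mathcal L'_k\|_{\mathbb U}^2\mid x\big]\le\frac{k+1}{n-1}\Delta_k,\qquad
\Delta_k=\Big(\frac{C\lambda^2\min(k,n)}{L}\Big)^{k/2}.
$$

*Proof.* By Parseval, $\|\mathcal L_k\|_{\mathbb U}^2=\sum_\alpha\prod_{e\in\alpha}\delta_e^2$. The sum is over sets of $k$ entries in which every row, every column and every label $l_e$ occurs an even number of times. For $\mathcal L'_k$, columns $1$ and $2$ instead occur an odd number of times. In both cases $k$ must be even.

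Given $x$, the $|M_e|$ are independent, and $|t_i|\le1$. Thus $\mathbb E[\delta_e^2\mathbf 1_{l_e=l}\mid x]\le t_i^2a_l$, where
$$
a_l=\int_{l/L}^{(l+1)/L}2u^2\sup_{|t|\le1}\varphi(u-t)\,du
$$
and $\varphi$ is the Gaussian density. The integrand is bounded and integrable, so $\sum_{l\ge0} a_l^2\le C/L$. Summing $\prod_e a_{l_e}$ over the even label assignments gives
$$
\mathbb E_h\Big(\sum_la_lh_l\Big)^k\le(k-1)!!\,(C/L)^{k/2}.
$$

Next, bound the sum over sets by $1/k!$ times the sum over sequences. The row and column constraints contribute at most
$$
\frac{(\lambda/n)^k}{k!}\;\mathbb E_\xi\Big(\sum_ix_i^2\xi_i\Big)^k\;\mathbb E_y\Big(\sum_jy_j\Big)^k .
$$
The first expectation is at most both $(k\sum_ix_i^4)^{k/2}$ and $\|x\|^{2k}$. It is hence at most $(Cn\min(k,n))^{k/2}$. The second is at most $(k-1)!!\,n^{k/2}$. Since $((k-1)!!)^2\le k!$, the first claim follows.

For $\mathcal L'_k$, the last expectation is replaced by
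$$
\mathbb E\Big[y_1y_2\Big(\sum_jy_j\Big)^k\Big]\le\frac{\mathbb E(\sum_jy_j)^{k+2}}{n(n-1)}\le\frac{(k+1)!!\,n^{k/2}}{n-1}.
$$
This gives the second claim. ∎

### C.3 Impossibility

If $\Lambda\ge C\lambda^2n$ with $C$ large, then $\Delta_k\le2^{-k}$. Summing Lemma 3 gives $\|\mathcal L'\|_{\mathbb U}=O_P(n^{-1/2})$.

Let $\Gamma=\mathbb E[yy^\top\mid\mathcal H,b]$. Then $\mathbb E[|\Gamma_{12}|\mid\mathcal H]=\mathbb E_{\mathbb U}|\mathcal L'|\to0$ in probability. Since $|\Gamma_{12}|\le1$, we get $\mathbb E\,\Gamma_{12}^2\to0$. By exchangeability, every estimator satisfies
$$
\mathbb E\,\zeta(\hat y)\le\mathbb E\|\Gamma\|_F/n\le\big(1/n+\mathbb E\,\Gamma_{12}^2\big)^{1/2}\to0 .
$$
This completes the proof. ∎

## D Proof of Theorem 4

Condition on $(x,y)$ and put $\pi_Q(t)=P_t(Q)$. All shifts satisfy $|t|\le n^{-1/6}\log n$.

**The weights.** Splitting according to $|Z|\le\log n$ gives $\pi_Q(t)=(1+o(1))\pi_Q(0)+O(n^{-2})$, uniformly in $Q$ and in these shifts. Also $\sum_Q\operatorname{Var}\hat\pi_Q=O(n^{-2})$. All frequencies are therefore within $O_P(1/n)=o_P(1/\Lambda)$ of their means. Hence, w.h.p., $w_Q\pi_Q(t)\le2$ for all $Q$ and $t$. Condition on such weights.

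Let $\phi(v)=\sqrt{w_Q}\,e_Q$ for $v\in Q$, where the $e_Q$ are orthonormal. Let $\mu(t)=\int\phi\,dP_t$. Then
$$
\|\phi\|^2\le\Lambda,\qquad \int\phi\phi^\top dP_t\preceq2I,\qquad 0\le\langle\mu(t),\phi\rangle\le2,\qquad\|\mu(t)\|^2\le2. \tag{11}
$$
Stack the features of individual $j$ over the second half of the rows. The result is $\bar\mu+y_j\mu+\chi_j$, where the $\chi_j$ are independent and centered. The blocks of $\bar\mu$ and $\mu$ are $\frac12(\mu(t_i)+\mu(-t_i))$ and $\frac12(\mu(t_i)-\mu(-t_i))$.

**The signal.** Let $u(v)=\mathbb E[Z\varphi_m(v-F(Z))]$, where $\varphi_m$ is the standard Gaussian density on $\mathbb R^m$. Since $\|s\|_4^4\le3$, Hölder's inequality gives $\int|u|=\|s\|_1\ge J_0^{3/2}/\sqrt3$. Also $\int\|\nabla u\|\le\sqrt m$. By the $L^1$ Poincaré inequality on cubes, $\sum_Q|\int_Qu|\ge J_0^{3/2}/2$ when their side is small enough.

Let $\mathcal Q$ be the set of cubes within distance $B$ of $F([-B,B])$. For a large constant $B$, we have $|\mathcal Q|\le C\Lambda$ and $\sum_{Q\in\mathcal Q}|\int_Qu|\ge J_0^{3/2}/4$. Put $d_Q(t)=\frac12(\pi_Q(t)-\pi_Q(-t))$. Lemma 1 gives $\sum_{Q\in\mathcal Q}|d_Q(t_i)|\ge|t_i|/C$. Since $\sum_{Q\in\mathcal Q}w_Q^{-1}\le C$, Cauchy–Schwarz yields, w.h.p.,
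$$
\|\mu\|^2=\sum_i\sum_Qw_Q\,d_Q(t_i)^2\ge\lambda/C. \tag{12}
$$

**The noise.** The off-diagonal Gram matrix of the $\chi_j$ is a sum $\sum_iN_i$ of independent centered matrices, one per row. By (11), $\mathbb EN_i^2$ is diagonal, with entries at most $2n\Lambda$.

Let $n_{iQ}$ count the fibers of row $i$ that lie in $Q$. Then
$$
\|N_i\|\le2\max_Qw_Qn_{iQ}+C(n+\Lambda).
$$
Chernoff's bound gives
$$
\mathbb P\big(n_{iQ}\ge e^2\,\mathbb En_{iQ}+10\log n\big)\le Cn^{-10}\,\mathbb En_{iQ}.
$$
Summing over $i$ and $Q$ shows that $\max_i\|N_i\|\le Cn\log n$ outside an event of probability $O(n^{-8})$. We always have $\|N_i\|\le Cn\Lambda$. The matrix Rosenthal inequality (Tropp, 2016) now gives
$$
\mathbb E\Big\|\sum_iN_i\Big\|\le C\sqrt{\log n}\,\Big\|\sum_i\mathbb EN_i^2\Big\|^{1/2}+C\log n\,\Big(\mathbb E\max_i\|N_i\|^2\Big)^{1/2}\le Cn\sqrt\Lambda\log^2n .
$$

**The eigenvector.** Multiplication by $\Pi$ on both sides cancels every term involving $\bar\mu$, except for the removed diagonal. That diagonal is $O(n)$ by (11). The terms $y_j\langle\mu,\chi_k\rangle$ form a matrix of norm $O_P(n\|\mu\|)$. Thus
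$$
\Pi H\Pi=\|\mu\|^2\,\Pi yy^\top\Pi+O_P\big(n\|\mu\|+n\sqrt\Lambda\log^2n\big)
$$
in operator norm. By (12), the error is $o_P(n\|\mu\|^2)$. Since $\|\Pi y-y\|=o(\sqrt n)$, the Davis–Kahan theorem concludes the proof. ∎

## E Proof of Theorem 5

Use the notation of Appendix C. Given $\mathcal H$, a statistic of coordinate degree at most $D$ is a polynomial $f$ of degree at most $D$ in the bits. We first compare its second moments under the two laws.

For $2\le k\le2D$, let $r=1+2D/k$, and let $r'$ be its conjugate exponent. Then $2r'-1=1+k/D$. Hölder's inequality and Boolean hypercontractivity give
$$
|\mathbb E_{\mathbb U}[f^2\mathcal L_k]|\le(r-1)^{k/2}(2r'-1)^D\,\|\mathcal L_k\|_{\mathbb U}\|f\|_{\mathbb U}^2\le\Big(\frac{2e^2D}{k}\Big)^{k/2}\|\mathcal L_k\|_{\mathbb U}\|f\|_{\mathbb U}^2 .
$$
By Lemma 3, the sum over $k$ of the coefficients of $\|f\|_{\mathbb U}^2$ has conditional expectation at most
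$$
\sum_{k\ge2}\big(C\lambda D/\sqrt L\big)^{k/2}=o(1).
$$
Since $f^2$ has degree at most $2D$, it follows that, w.h.p. over $\mathcal H$,
$$
\mathbb E[f^2\mid\mathcal H]\ge\tfrac12\|f\|_{\mathbb U}^2
$$
simultaneously for all such $f$. On this event,
$$
\mathbb E[fy_1y_2\mid\mathcal H]^2\le2\,\mathbb E[f^2\mid\mathcal H]\sum_{k\le D}\|\mathcal L'_k\|_{\mathbb U}^2 .
$$
The last sum is $O_P(1/n)$, again by Lemma 3.

The largest conditional squared correlation between such an $f$ and $y_1y_2$ therefore tends to zero in probability. It is at most one, so it also tends to zero in mean. Cauchy–Schwarz over $\mathcal H$ gives $\mathbb E[fy_1y_2]^2\le o(1)\,\mathbb Ef^2$, uniformly in $f$. This proves the lower bound, and $f=0$ has error one. ∎

## F Proof of Theorem 6

**Parameters.** Write $a=k_1/k_2$, and set
$$
k=2k_2+k_1,\quad d_1=\lceil n^{1/k_2}\log n\rceil,\quad d=kd_1,\quad \nu=2k_2+\varepsilon,\quad \delta=\sqrt{\lambda/n}\,\log^2n .
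$$
Then $d^\nu\delta^2\le n^{1+b+\varepsilon/k_2+o(1)}$, while $d^{k/2}=n^{1+a/2+o(1)}$. The hypothesis thus applies for small $\varepsilon$.

Split $[d]$ into $k$ equal groups and keep the equations that meet every group once. They form a constant fraction of the total. Each corresponds to a uniform triple
$$
(i,j,l)\in[d_1]^{k_2}\times[d_1]^{k_2}\times[d_1]^{k_1}.
$$
Its parity is $u'_iu''_jh_l$, where $u'$, $u''$ and $h$ are Kronecker products of blocks of $u$. Order each index set lexicographically. Keep the first $p$ values of $i$ and the first $n$ values of $j$. Number $l$ from zero, and set the remaining $h_l$ to one.

**Simulation.** Draw $x'\sim\mathcal N(0,I_p)$ and uniform signs $y'$. We simulate (1) with $x_i=x'_iu'_i$ and $y_j=y'_ju''_j$. These vectors have the required laws and are independent of $h$. The values $|x_i|$ are known to us.

For each $e=(i,j)$, scan its equations until one is accepted. Accept an equation with third index $l$ with probability $L\,\mathbb P(l_e=l\mid|x_i|)$. This is at most one, because the density of $|M_e|$ is at most one. W.h.p., every pair has $\Omega(d^\varepsilon)$ equations, and the acceptance rate is at least an inverse power of $\log n$. So every pair obtains an equation w.h.p.

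The accepted index has the law of $l_e$ conditioned on $l_e<d_1^{k_1}$. Since $d_1^{k_1}\ge L\log n$, these conditionings together cost $o(1)$ in total variation.

Draw $|M_e|$ from its conditional law given $l_e$ and $|x_i|$. W.h.p., all $\delta_e\le\delta$. Multiply the reported parity by $\operatorname{sgn}(x_i')y_j'$ and by an independent sign of mean $\delta_e/\delta$. The resulting bits are conditionally independent, with the means (10). Forming the views from $(|M_e|,b_e)$ and adding Gaussian noise gives model (1) with $F=F_h$, up to $o(1)$ in total variation.

**Recovery.** Suppose that, for infinitely many $n$, an efficient estimator has $\mathbb E\,\zeta(\hat y)\ge\zeta_0>0$ for every $h$. The unit vector $v=(\hat y_jy_j')_j$ then satisfies $\mathbb E\langle v,u''\rangle^2\ge(\zeta_0-o(1))n$.

Pad $v$ with zeros and cut it into $\lceil n/d_1\rceil$ consecutive pieces $v_r$ of length $d_1$. On each piece, $u''$ equals the same block $u^\circ$ of $u$, up to sign. With probability $\|v_r\|^2$, output $\hat u=v_r/\|v_r\|$, placed on that block. By Cauchy–Schwarz,
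$$
\mathbb E\langle\hat u,u\rangle^2=\mathbb E\sum_r\langle v_r,u^\circ\rangle^2\ge\frac{\mathbb E\langle v,u''\rangle^2}{\lceil n/d_1\rceil}\ge\frac{\zeta_0\,d}{3k}
$$
for infinitely many $d$. This contradicts the hypothesis. ∎
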